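# Game Representations and the Stability of the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a rule for sharing costs obeys Shapley's axioms only up to an error $\varepsilon$ in the bill of each coalition. We work in Shapley's original setting, where finite games are drawn from an infinite pool of potential players, and normalize costs to lie in $[0,1]$. If the rule is defined for all such games, then on monotonic games it is within $500\varepsilon$ of the Shapley value, whatever the number $n$ of players.

If the rule is defined only for monotonic games, the worst discrepancy is of exact order $\varepsilon\log n$. If it is defined only for games built from user-blind facilities with non-negative costs, the exact order is $\varepsilon n$. The first two bounds fail when the pool is limited to $n$ players. Their proofs rest on a new representation: after a random reassignment of roles, every monotonic game is the sum of five facilities of bounded size.

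**JEL Classification:** C71, D63

## 1 Introduction

Let $v$ be a cooperative game in which $v(S)$ is the cost of serving the coalition $S$. Dubey [4] represents $v$ by *user-blind* facilities. Each facility has a set of users and a fixed cost, possibly negative, which is incurred as soon as one of its users is present. Two principles then lead to the Shapley value. The users of a facility split its cost equally, and the bills from different facilities are added up. The second principle is Shapley's additivity axiom [17], which has been questioned at least since Luce and Raiffa [11].

How much does this justification depend on the principles holding *exactly*? Suppose that merging two accounts may change the bill of a coalition, but by no more than $\varepsilon$. Must the rule still be close to the Shapley value?

For a fixed number $n$ of players it must, but the usual argument gives a very poor estimate. It passes through $2^n-1$ facilities, whose costs and subsidies can be exponentially larger than the sum being divided. The resulting bound is exponential in $n$. It says nothing about a rule for a hundred players that is additive to within one part in a million.

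We determine the true order of the error on three natural domains. (See Theorems 5 and 7 for the formal statements.)

> **MAIN RESULT: Let the pool of potential players be infinite, and let costs lie in $[0,1]$. Consider solutions that satisfy efficiency, dummy, symmetry and additivity to within $\varepsilon$ for every coalition. In monotonic $n$-person games of their domain, the largest possible gap between a coalition's bill and its Shapley value is**
>
> **(i) at most $500\varepsilon$, if the domain is all games;**
>
> **(ii) of exact order $\varepsilon\log n$, if the domain is the monotonic games;**
>
> **(iii) of exact order $\varepsilon n$, if the domain is the games given by user-blind facilities with non-negative costs.**

The three domains are nested, and a larger domain puts more constraints on the solution. Dubey admits subsidies in order to represent every game. Our result shows that they also make the equal split robust. Without subsidies, a solution can be additive to within $1/n$ and yet misallocate a fixed fraction of the total cost. Once it has to handle the games that need subsidies as well, this becomes impossible for large $n$, even in the games that need none.

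In case (i) we also describe all the approximate solutions, on all games, up to a uniform error of order $\varepsilon$ (Theorem 6). The infinite pool is essential in (i) and (ii). With only $n$ potential players, the gap can be of order $\varepsilon\sqrt n$ (Theorem 8).

The method follows Dubey's idea of looking for a context in which the allocation is evident. Our context is made for one coalition at a time. It uses many more players than the given game, but only five facilities, and their size does not grow with $n$ (Theorem 4). The other main ingredient in (i) is a theorem of Kalton and Roberts [10] on nearly additive set functions. The lower bounds in (ii) and (iii) come from solutions that charge players for information.

Sections 2, 3 and 4 give the definitions and the representation, and Section 5 states the stability theorems. Section 6 presents the examples behind the lower bounds. Comments and related work are in Sections 7 and 8, and the proofs are collected in Section 9. Definitions, theorems and lemmas share one numbering.

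## 2 Games

Let $U$ be a countably infinite set of potential players. A *game* is a real function $v$ on the subsets of $U$, with $v(\emptyset)=0$, that has a finite *carrier* $N$, i.e., $v(S)=v(S\cap N)$ for all $S$. It is an *$n$-person game* if it has a carrier of size $n$. We write costs as positive numbers. Put

$$\partial_iv(S)=v(S\cup\{i\})-v(S\setminus\{i\}),\qquad \|v\|=\max_S|v(S)|.$$

Player $i$ is a *dummy* if $\partial_iv=0$, and $v$ is *monotonic* if $\partial_iv\ge0$ for all $i$. Permutations of $U$ are understood to move finitely many players. They act on games by $(\theta v)(\theta S)=v(S)$.

For finite $S\neq\emptyset$, let $w_S(T)$ be $1$ if $T$ meets $S$, and $0$ otherwise. This is a user-blind facility with users $S$ and unit cost. Every game has a unique expansion $v=\sum_S\gamma_Sw_S$ over the non-empty subsets of a carrier. Its Shapley value $\mathrm{Sh}(v)$ divides each $\gamma_S$ equally among the members of $S$ (see [4]).

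Let $E_t$ denote expectation over a random coalition which each player joins independently with probability $t$. Owen's formula [15] is

$$\mathrm{Sh}_i(v)=\int_0^1E_t[\partial_iv]\,dt. \tag{1}$$

**Definition 1 (Three Domains).** $\mathcal G$ is the set of games with $0\le v\le1$. $\mathcal M$ is the set of monotonic games in $\mathcal G$. $\mathcal F$ is the set of games $\sum_S\gamma_Sw_S$ with all $\gamma_S\ge0$ and $\sum_S\gamma_S\le1$.

Thus $\mathcal F\subset\mathcal M\subset\mathcal G$. Each domain is convex, contains the zero game, and is invariant under permutations.

## 3 Approximate Values

A *solution* on a domain $\mathcal X$ is any map $\varphi:\mathcal X\to\mathbb R^U$. The *bill* of a finite set $A\subset U$ is $\varphi_A(v)=\sum_{i\in A}\varphi_i(v)$.

**Definition 2.** A solution $\varphi$ on $\mathcal X$ is an *$\varepsilon$-value* if the following hold for all finite $A$ and all $v,w\in\mathcal X$.

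- *Efficiency:* $|\varphi_A(v)-v(U)|\le\varepsilon$ if $A$ is a carrier of $v$.
- *Dummy:* $|\varphi_A(v)|\le\varepsilon$ if all members of $A$ are dummies in $v$.
- *Symmetry:* $|\varphi_{\theta A}(\theta v)-\varphi_A(v)|\le\varepsilon$ for every permutation $\theta$.
- *Additivity:* $|\varphi_A(v+w)-\varphi_A(v)-\varphi_A(w)|\le\varepsilon$ if $v+w\in\mathcal X$.

No continuity, homogeneity or positivity is assumed. Since the bounds apply to every $A$, they control the total amount misallocated among all the players, up to a factor of two. The same is true of our conclusions.

## 4 Game Representations

Fix disjoint sets $M$ and $M'$ of $m$ players each, called *insiders* and *outsiders*.

**Definition 3.** Let $N$ be a carrier of $v$, with $A\subseteq N$ and $|N|\le m$. A *placement* is a one-to-one map that sends $A$ into $M$ and $N\setminus A$ into $M'$. Each placement $\theta$ gives a copy $\theta v$ of the game. The *scrambled game* $v^A$ is the average of these copies.

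In words, the roles in $A$ go by lot to insiders, and the other roles go by lot to outsiders. The question of what $A$ should pay in $v$ becomes the question of what the insiders should pay in $v^A$.

**Theorem 4 (Five Facilities).** *There is an absolute constant $C$ with the following property. Let $v\in\mathcal M$ have a carrier $N$ of size $n\ge2$, let $A\subseteq N$, and let $m\ge n^C$. Then*

$$v^A=p+q+g^{T_1}+g^{T_2}+g^{T_3},$$

*where*

*(i) $p\in\mathcal M$ is carried by $M$, and $p(U)=\mathrm{Sh}_A(v)$;*

*(ii) $q\in\mathcal M$ is carried by $M'$;*

*(iii) $T_1,T_2,T_3$ are disjoint sets, of total size at most $m$, whose union carries the games $g^+$ and $g^-$. These games are monotonic, $g^+(U)=g^-(U)\le2$, and $g=g^+-g^-$.*

**Proof.** See Section 9.

Here the allocation is evident. The insiders pay for $p$, which only they use, and pay nothing for $q$. The remaining three facilities are scrambled copies of one game $g$, and the insiders take each of the three positions $T_1,T_2,T_3$ exactly once. However the cost of $g$ is divided among these positions, they pay $g(U)=0$ in all. So their bill is $p(U)$, the Shapley value of $A$.

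## 5 Stability of the Shapley Value

**Theorem 5 (Stability).** *If $\varphi$ is an $\varepsilon$-value on $\mathcal G$, then*

$$|\varphi_A(v)-\mathrm{Sh}_A(v)|\le500\,\varepsilon$$

*for every $v\in\mathcal M$ and every finite $A$.*

**Proof.** See Section 9.

To cover non-monotonic games too, let $\nu$ be a finite signed measure on $[0,1]$, with total variation $\|\nu\|$, and put

$$\mathrm{Sh}^\nu_i(v)=\int_0^1\big(1+\nu([t,1])\big)\,E_t[\partial_iv]\,dt.$$

These are signed versions of the semivalues of [5].

**Theorem 6 (Classification).** *(i) $\mathrm{Sh}^\nu$ is a $\|\nu\|$-value on $\mathcal G$.*

*(ii) For every $\varepsilon$-value $\varphi$ on $\mathcal G$ there is a $\nu$ with $\|\nu\|\le1000\varepsilon$ such that $|\varphi_A(v)-\mathrm{Sh}^\nu_A(v)|\le1000\varepsilon$ for all $v\in\mathcal G$ and all finite $A$.*

**Proof.** See Section 9.

**Theorem 7 (Smaller Domains).** *There are absolute constants $c,C>0$ such that the following hold for $n\ge2$.*

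*(i) Every $\varepsilon$-value on $\mathcal M$ satisfies $|\varphi_A(v)-\mathrm{Sh}_A(v)|\le C\varepsilon\log n$ for all $n$-person $v\in\mathcal M$ and all finite $A$.*

*(ii) Every $\varepsilon$-value on $\mathcal F$ satisfies $|\varphi_A(v)-\mathrm{Sh}_A(v)|\le(2n+7)\varepsilon$ for all $n$-person $v\in\mathcal F$ and all finite $A$.*

*(iii) Both orders are attained. For every $\varepsilon>0$ there are $\varepsilon$-values on $\mathcal M$ and on $\mathcal F$ that satisfy Efficiency, Dummy and Symmetry exactly, and whose largest discrepancies on $n$-person games are at least $c\,\varepsilon\log n$ and $\varepsilon(n-1)/3$ respectively, for all large $n$.*

**Proof.** See Section 9.

**Theorem 8 (Necessity of a Large Pool).** *Replace $U$ by a set of $n$ players, where $n$ is odd and large. For every $\varepsilon>0$ there is an $\varepsilon$-value $\varphi$ on $\mathcal G$, satisfying Efficiency, Dummy and Symmetry exactly, such that $\varphi_A(v)-\mathrm{Sh}_A(v)\ge c\,\varepsilon\sqrt n$ for some $v\in\mathcal M$ and some $A$. Here $c>0$ is absolute.*

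**Proof.** See Section 9.

## 6 Nearly Additive Solutions: Some Examples

Logarithms are to base 2. The properties of these examples are verified in Section 9.

### 6.1 Example 1 (User-Blind Facilities)

Let $v=\sum_S\gamma_Sw_S\in\mathcal F$ be non-zero. Draw a user-set $X$ with probabilities $\gamma_S/v(U)$. Define two games,

$$h_v(T)=v(U)\cdot\text{entropy}(X\cap T),\qquad v^*=\sum_S\gamma_S\log\frac{v(U)}{\gamma_S}\;w_S,$$

and put $\Psi(v)=\mathrm{Sh}(h_v)-\mathrm{Sh}(v^*)$, with $\Psi(0)=0$. The solution is $\mathrm{Sh}+\varepsilon\Psi$. It levies a surcharge on players whose use of the facilities is hard to predict, and refunds the proceeds to the users.

### 6.2 Example 2 (Monotonic Games)

For a function $f\ge0$ of a random coalition $S$, let $\mathrm{Ent}_t(f)=E_t[f\log f]-E_t[f]\log E_t[f]$. For $v\in\mathcal M$ and a player $i$, define the game

$$k_{v,i}(T)=\int_0^1\mathrm{Ent}_t\big(E_t[\partial_iv\mid S\cap T]\big)\,dt.$$

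It measures how much the attendance of the players in $T$ reveals about the marginal cost of $i$. Put

$$\Psi_j(v)=k_{v,j}(U)-\sum_i\mathrm{Sh}_j(k_{v,i}).$$

The solution is again $\mathrm{Sh}+\varepsilon\Psi$. Each player pays the others for what they reveal about him.

### 6.3 Example 3 (A Closed Society)

Let there be just $n=2s+1$ potential players, and let $S_l$ be a uniformly random coalition of size $l$. Put

$$\lambda_i(v)=\mathrm{Cov}\big(v(S_{s+1}),1_{i\in S_{s+1}}\big)-\mathrm{Cov}\big(v(S_s),1_{i\in S_s}\big).$$

Obtain $\lambda'(v)$ from $\lambda(v)$ by setting the entries of the dummies to zero and spreading their sum equally over the other players, with $\lambda'(0)=0$. The solution is $\mathrm{Sh}+(\varepsilon/6)\lambda'$.

## 7 Comments

(1) **(Non-Monotonic Games)** The conclusion of Theorem 5 does not extend to all $v\in\mathcal G$. The solution $(1+\varepsilon)\mathrm{Sh}$ is an $\varepsilon$-value on $\mathcal G$. Let $A,B$ be disjoint sets of size $k$, and let $v(S)$ be $1$ if $|S\cap A|>|S\cap B|$, and $0$ otherwise. Then $\mathrm{Sh}_A(v)$ is the expected number of times that $A$ takes the lead in a random order. This is $\frac12\big(4^k/\binom{2k}{k}-1\big)$, which is of order $\sqrt k$.

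(2) **(Many Accounts at Once)** The logarithm in Theorem 7(i) comes from merging accounts two at a time. Suppose, in addition, that the bill of $A$ in an average of *any number* of games in $\mathcal M$ is within $\varepsilon$ of the average of its bills. Then Lemma 11 below holds with $2\varepsilon$ on the right, and the proof of Theorem 7(i) gives a bound $C\varepsilon$.

(3) **(Open Questions)** We have not determined the best constant in Theorem 5, nor whether $\sqrt n$ is the exact order in a closed society. We also do not know the order for solutions defined only on the concave games in $\mathcal M$.

## 8 Related Literature

The setting, with an infinite pool and finite carriers, is that of Shapley [17]. Doubts about additivity have mostly been met by replacing it with another exact axiom, as in Dubey [3] and Young [18], or by imposing it on a smaller class of games, as in Neyman [14]. We know of no earlier bound, uniform in the number of players, for approximately additive solutions. In social choice, the corresponding step for Arrow's theorem was taken by Kalai [8] and Mossel [12].

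The stability of additive maps goes back to Ulam and Hyers [7]. The theorem of Kalton and Roberts [10] has been applied to valuations in [6], and to approximation by affine functions on cubes in [2]. Step 1 of our proof of Theorem 5 is a version of the latter application. It approximates the bill of each coalition separately by a linear functional. These functionals need not be the bills of any one solution, and the remaining steps are needed to relate them to the Shapley value.

Our use of three positions to dispose of the part of a game that lies off the diagonal is a finite relative of Neyman's theorem that continuous non-atomic values are diagonal [13]. That entropy yields nearly additive maps far from linear ones is due to Ribe [16] and to Kalton and Peck [9]. Examples 1 and 2 adapt this idea so as to preserve the other three axioms. The game on which we test Example 2 is a variant of the "tribes" of Ben-Or and Linial [1].

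## 9 Proofs

### 9.1 Preliminaries

We write $a=b\pm c$ for $|a-b|\le c$. Constants in $O(\cdot)$ are absolute. For a polynomial, $\|\cdot\|$ is the maximum modulus on the unit cube. $\mathcal X_N$ denotes the games in $\mathcal X$ that are carried by $N$.

Let $\varphi$ be an $\varepsilon$-value on one of the three domains. Additivity gives $\varphi_A(v/2)=\varphi_A(v)/2\pm\varepsilon/2$. So the bill in the midpoint of two games is within $2\varepsilon$ of the mean of the two bills. By induction,

$$\varphi_A\Big(2^{-j}\sum_{k=1}^{2^j}v_k\Big)=2^{-j}\sum_{k=1}^{2^j}\varphi_A(v_k)\pm2j\varepsilon. \tag{2}$$

For any placement $\theta$ of $(v,A)$, the members of $M\setminus\theta A$ are dummies in $\theta v$. Hence

$$\varphi_M(\theta v)=\varphi_A(v)\pm2\varepsilon. \tag{3}$$

**Lemma 9.** *(a) $\varphi_A(cw_S)=\mathrm{Sh}_A(cw_S)\pm3\varepsilon$ for $0\le c\le1$. (b) For finite $A$ and $N$, the function $\varphi_A$ is bounded on $\mathcal X_N$.*

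**Proof.** (a) By Symmetry, $\varphi_{A\cap S}(cw_S)$ is within $\varepsilon$ of the average bill of the subsets of $S$ of size $|A\cap S|$. That average is $\frac{|A\cap S|}{|S|}\varphi_S(cw_S)$. Apply Efficiency to $S$ and Dummy to $A\setminus S$.

(b) There is an integer $K$, depending only on $N$, such that $\sum_S|\gamma_S|\le K$ for every $v=\sum_S\gamma_Sw_S\in\mathcal X_N$. In the identity

$$\frac vK+\sum_{\gamma_S<0}\frac{|\gamma_S|}Kw_S=\sum_{\gamma_S>0}\frac{\gamma_S}Kw_S$$

all partial sums on either side lie in $\mathcal X$. So (a) and Additivity bound $\varphi_A(v/K)$. Finally, $\varphi_A(v)=K\varphi_A(v/K)\pm K\varepsilon$. ∎

**Games on towns.** By *towns* we mean one, two or three disjoint sets of $m$ players each. A *game on the towns* is carried by their union, and its worth $c_a$ depends only on the vector $a$ counting the members from each town. Its *polynomial* is

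$$F(z)=\sum_ac_a\prod_l\binom m{a_l}z_l^{a_l}(1-z_l)^{m-a_l}.$$

This is the expected worth when each member of town $l$ joins independently with probability $z_l$. The $c_a$ are the Bernstein coefficients of $F$.

Games on the towns therefore correspond, linearly and one-to-one, to polynomials of degree at most $m$ in each variable with $F(0)=0$. The total worth is $F(1,\dots,1)$. The numbers $m(c_{a+e_l}-c_a)$ are the Bernstein coefficients of $\partial F/\partial z_l$, of order $m-1$ in $z_l$. The game is monotonic when all of these are non-negative.

**Lemma 10.** *Let $F(0)=0$, and let $F$ have degree at most $d\ge1$ in each variable.*

*(a) As $m\to\infty$, the game with polynomial $F$ has norm at most $\|F\|+o(1)$.*

*(b) If $\|F\|\le2$, all first partial derivatives of $F$ are at least $1/6$ on the cube, and $m>72d^6$, then this game is monotonic.*

**Proof.** Let $\mathsf B$ be the Bernstein operator, of order at least $k\ge3d^4$ in each variable. It maps the polynomials of degree at most $d$ in each variable into themselves. For such a polynomial $f$, Markov's inequality gives $\|\partial f/\partial z_l\|\le2d^2\|f\|$. Hence

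$$\|\mathsf Bf-f\|\le\frac1{8k}\sum_l\|\partial^2f/\partial z_l^2\|\le\frac{3d^4}{2k}\|f\|.$$

So $\mathsf B$ is invertible on this space, and $\|\mathsf B^{-1}f-f\|\le3d^4\|f\|/k$. The Bernstein coefficients of $f$ are the values of $\mathsf B^{-1}f$ at the grid points. For (a), take $f=F$. For (b), take $f=\partial F/\partial z_l$, whose norm is at most $4d^2$, and $k=m-1$. ∎

**Profiles.** The *profile* $H_{v,A}(x,y)$ is the expected worth in $v$ when members of $A$ join with probability $x$ and all others with probability $y$, independently. The scrambled game $v^A$ is the game on the towns $M,M'$ with polynomial $H_{v,A}$.

Let $\mathcal J$ be the space of polynomials in $x,y$ that are divisible by $(x-y)^2$. For a polynomial $H$ with $H(0,0)=0$, put

$$P(s)=\int_0^s\partial_xH(t,t)\,dt,\qquad Q(s)=\int_0^s\partial_yH(t,t)\,dt.$$

Then $P(t)+Q(t)=H(t,t)$, and

$$H(x,y)=P(x)+Q(y)+R(x,y)\quad\text{with }R\in\mathcal J, \tag{4}$$

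because $R$ and $\partial_xR$ vanish on the diagonal. If $H=H_{v,A}$, then $P'(t)=\sum_{i\in A}E_t[\partial_iv]$ and $Q'(t)=\sum_{i\notin A}E_t[\partial_iv]$. So by (1),

$$P(1)=\mathrm{Sh}_A(v),\qquad P(1)+\int P\,d\nu=\mathrm{Sh}^\nu_A(v). \tag{5}$$

**Three towns.** For a polynomial $W$ in three variables, put

$$(\Sigma W)(x,y)=W(x,y,y)+W(y,x,y)+W(y,y,x).$$

If $g$ is a game on towns $T_1,T_2,T_3$ with polynomial $W$, then $\Sigma W=\sum_lH_{g,T_l}$.

Given $r\in\mathcal J$, write $r=(x-y)\rho$, so that $\rho$ vanishes on the diagonal. For an integer $k\ge1$, and with $u=z_2-z_3$, define

$$V_k[r](z)=(z_1-z_3)\,\rho(z_1,z_2)\,(1-u^2)^k=\big[r(z_1,z_2)+u\,\rho(z_1,z_2)\big](1-u^2)^k. \tag{6}$$

This equals $r(x,y)$ at $(x,y,y)$, and vanishes whenever $z_1=z_2$ or $z_1=z_3$. Since $|u|(1-u^2)^k=O(k^{-1/2})$, we get

$$\Sigma V_k[r]=r,\qquad \limsup_{k\to\infty}\|V_k[r]\|\le\|r\|. \tag{7}$$

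### 9.2 Proof of Theorems 5 and 6

We use the following result of Kalton and Roberts [10]. *Let $f$ be a real function on an algebra of sets, with $f(\emptyset)=0$ and $f(E\cup E')=f(E)+f(E')\pm\varepsilon$ for all disjoint $E,E'$. Then $f$ is everywhere within $45\varepsilon$ of an additive set function.*

Let $\varphi$ be an $\varepsilon$-value on $\mathcal G$.

**Step 1: a linear functional for one coalition.** Let $N=M\cup M'$. Identify $\mathcal G_N$ with the unit cube whose coordinates are the non-empty subsets of $N$. For a non-empty set $E$ of coordinates put $f(E)=\varphi_M(1_E)$, and put $f(\emptyset)=0$. The quoted theorem gives a linear functional $L_m$ such that $D=\varphi_M-L_m$ satisfies $|D(1_E)|\le45\varepsilon$ for all $E$. (For $E=\emptyset$, use Dummy.)

Let $b=\sup_{\mathcal G_N}|D|$, which is finite by Lemma 9. Every $v\in\mathcal G_N$ is the midpoint of $1_E$ and another game in $\mathcal G_N$, where $E=\{S:v(S)\ge1/2\}$. So (2) gives $b\le\frac12(45\varepsilon+b)+2\varepsilon$, that is, $b\le49\varepsilon$.

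**Step 2: one functional for all coalitions.** For $H$ of degree at most $m$ in each variable with $H(0,0)=0$, let $\Lambda_m(H)$ be the value of $L_m$ at the game on $M,M'$ with polynomial $H$. Take $v\in\mathcal G$ and a finite $A$. For all large $m$, the number $\Lambda_m(H_{v,A})=L_m(v^A)$ is the average of $L_m(\theta v)$ over placements. By Step 1 and (3), it is within $51\varepsilon$ of $\varphi_A(v)$.

Every non-constant monomial is the profile of a unanimity game. So $\Lambda_m$ is bounded in $m$ on each such monomial, and a subsequence converges on all of them. The limit $\Lambda$ is a linear functional on the polynomials vanishing at the origin, and

$$\varphi_A(v)=\Lambda(H_{v,A})\pm51\varepsilon\quad\text{for all }v\in\mathcal G\text{ and all finite }A. \tag{8}$$

**Step 3: three estimates.** Put $\eta=52\varepsilon$. We claim that for every polynomial $f$ in one variable with $f(0)=0$, and every $R\in\mathcal J$,

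$$|\Lambda(f(x))-f(1)|\le2\eta\|f\|,\qquad|\Lambda(f(y))|\le2\eta\|f\|,\qquad|\Lambda(R)|\le6\eta\|R\|. \tag{9}$$

Note that a game $g$ with $\|g\|\le b$ equals $b(g_+-g_-)$, where $g_\pm=\max(\pm g,0)/b$. The games $g_\pm$ lie in $\mathcal G$ and are carried by any carrier of $g$.

Take $b>\|f\|$. By Lemma 10(a), there is a game $g$ on one town $T$ with polynomial $f$ and $\|g\|\le b$. Then $H_{g,T}=f(x)$ and $H_{g,\emptyset}=f(y)$. By (8) and Efficiency, $\Lambda(H_{g_\pm,T})$ is within $\eta$ of $g_\pm(U)$. By (8) again, $|\Lambda(H_{g_\pm,\emptyset})|\le\eta$. Letting $b\downarrow\|f\|$ gives the first two estimates.

Now take $b>\|R\|$. By (7) and Lemma 10(a), there is a game $g$ on three towns with polynomial $V_k[R]$, for some $k$, and with $\|g\|\le b$. We have $g(U)=0$, and hence $g_\pm(U)=0$. The bills of the three towns add up to the bill of a carrier. So (8) and Efficiency give

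$$\Big|\sum_l\Lambda(H_{g_\pm,T_l})\Big|\le3\cdot51\varepsilon+\varepsilon\le3\eta.$$

Since $R=\sum_lH_{g,T_l}$, we obtain $|\Lambda(R)|\le6\eta b$. This proves (9).

**Step 4: Theorem 5.** Let $v\in\mathcal M$, and decompose $H=H_{v,A}$ as in (4). Both $P$ and $Q$ are non-decreasing, so $\|P\|+\|Q\|=v(U)\le1$. Both $H$ and $P(x)+Q(y)$ take values in $[0,1]$, so $\|R\|\le1$. By (5), (8) and (9),

$$|\varphi_A(v)-\mathrm{Sh}_A(v)|\le\eta+2\eta+6\eta=468\varepsilon.$$

**Step 5: Theorem 6.** The solution $\mathrm{Sh}^\nu$ is linear and symmetric, and gives zero to dummies. If $A$ is a carrier of $v\in\mathcal G$, then $P(t)=H(t,t)\in[0,1]$. So (5) gives Efficiency to within $\|\nu\|$. This proves (i).

For (ii), use the Hahn–Banach theorem to extend $\Lambda|_{\mathcal J}$ to a functional $\Lambda_0$ on all polynomials, of norm at most $6\eta$. For $f$ with $f(0)=0$, put

$$\alpha(f)=(\Lambda-\Lambda_0)(f(x))-f(1),\qquad\beta(f)=(\Lambda-\Lambda_0)(f(y)).$$

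By (9), both functionals have norm at most $8\eta$. Write $H^\Delta(t)=H(t,t)=P(t)+Q(t)$. As $\Lambda-\Lambda_0$ vanishes on $\mathcal J$, equation (4) yields

$$\Lambda(H)=P(1)+(\alpha-\beta)(P)+\beta(H^\Delta)+\Lambda_0(H).$$

By the Hahn–Banach and Riesz theorems, $\alpha-\beta$ is integration against a signed measure $\nu$ with $\|\nu\|\le16\eta=832\varepsilon$. For $v\in\mathcal G$ we have $\|H_{v,A}\|\le1$. So (5) and (8) give

$$|\varphi_A(v)-\mathrm{Sh}^\nu_A(v)|\le\eta+8\eta+6\eta=780\varepsilon.\qquad∎$$

### 9.3 Proof of Theorem 4

Decompose $H=H_{v,A}$ as in (4). Let $p$ be the game on $M$ with polynomial $P$, and $q$ the game on $M'$ with polynomial $Q$. Since $v$ is monotonic, $P'$ and $Q'$ are non-negative combinations of the polynomials $t^j(1-t)^{n-1-j}$. They therefore have non-negative Bernstein coefficients of order $m-1$ too. So $p,q\in\mathcal M$, and $p(U)=\mathrm{Sh}_A(v)$ by (5).

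It remains to solve $\Sigma W=R$, with $W$ a difference of two increasing polynomials that have bounded size and degree polynomial in $n$. The function $R(z_1,\mathrm{med}(z))$, where med is the median, solves this equation. We replace the median by a polynomial and then correct the error exactly.

Write $R=(x-y)^2G$. By Taylor's formula,

$$G(x,y)=\int_0^1(1-s)\,\partial_x^2R(y+s(x-y),y)\,ds.$$

The derivatives of $H$ of order $j$ are at most $(2n)^j$ in modulus on the unit square. Hence $G$ and its derivatives of order at most two are $O(n^4)$ there. Let $\delta\in(0,1)$, to be chosen below.

**Step 1: a polynomial median.** For $z\in\mathbb R^3$ put $\mu_0(z)=E\,\mathrm{med}(z+\delta\xi)$, where $\xi$ is a standard Gaussian vector. This function is smooth, symmetric and non-decreasing. It satisfies $\mu_0(z+(t,t,t))=\mu_0(z)+t$ and $\mu_0(t,t,t)=t$. Its first derivatives lie in $[0,1]$, and its second derivatives are $O(1/\delta)$.

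We have $\mu_0(x,y,y)=y+e_0(x-y)$, where $e_0(u)=\mu_0(u,0,0)=O(\delta)$. The derivative $e_0'(u)$ is the probability that the first coordinate of $(u,0,0)+\delta\xi$ lies between the other two. This requires $|u|\le2\delta\max_l|\xi_l|$, so $|u|\,e_0'(u)=O(\delta)$.

Let $\mu_1$ be the Bernstein polynomial of $\mu_0$ on the cube, of order $j$ in each variable. It is symmetric. Its values and first derivatives differ from those of $\mu_0$ by $O(1/(\delta\sqrt j))$. Choose $j=O(\delta^{-4})$ so that these differences are at most $\delta/6$. With $\bar z=(z_1+z_2+z_3)/3$, put

$$\mu(z)=\bar z+(1-\delta)\big[\mu_1(z)-\mu_1(\bar z,\bar z,\bar z)\big].$$

Then $\mu$ is symmetric and $\mu(t,t,t)=t$. Its partial derivatives on the cube are at least $\frac13-(1-\delta)\frac{1+\delta}3>0$. In particular, it maps the cube into $[0,1]$. Its values and first derivatives are within $O(\delta)$ of those of $\mu_0$.

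Write $\mu(x,y,y)=y+e(x,y)$. Since $e$ vanishes on the diagonal, $e=(x-y)\tilde e$ for a polynomial $\tilde e$. On the unit square we have

$$|e|+|x-y|\,|\nabla e|=O(\delta),\qquad|\nabla e|+|\tilde e|+|x-y|\,|\nabla\tilde e|=O(1). \tag{10}$$

The bound on $\tilde e$ follows from the mean value theorem. The last bound follows from $(x-y)\nabla\tilde e=\nabla e-\tilde e\,\nabla(x-y)$.

**Step 2: the exact correction.** Put $W_0(z)=R(z_1,\mu(z))$ and $r=R-\Sigma W_0$. By the symmetry of $\mu$,

$$r=R(x,y)-R(x,y+e)-2R(y,y+e).$$

Substituting $R=(x-y)^2G$ gives $r=(x-y)\,e\,Y$, where

$$Y=-(x-y)\int_0^1\partial_yG(x,y+se)\,ds+(2-\tilde e)\,G(x,y+e)-2\tilde e\,G(y,y+e).$$

Thus $r\in\mathcal J$, and $\rho=r/(x-y)=eY$. By (10), both $|Y|$ and $|x-y|\,|\nabla Y|$ are $O(n^4)$. Using (10) once more, together with $|e|=|\tilde e|\,|x-y|$, we find

$$|r|+|\rho|+|\nabla r|=O(n^4\delta),\qquad|\nabla\rho|=O(n^4).$$

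Take $k=\lceil1/\delta\rceil$ and $V=V_k[r]$. For $|u|\le1$, the function $(1-u^2)^k$ has derivative $O(\delta^{-1/2})$, and $u(1-u^2)^k=O(\delta^{1/2})$. Differentiating the second expression in (6) therefore gives $|\nabla V|=O(n^4\sqrt\delta)$.

Choose $\delta$ to be a sufficiently small constant times $n^{-8}$, so that $|\nabla V|\le1/6$ on the cube. By (7), $\Sigma(W_0+V)=R$.

**Step 3: the games.** Put

$$W^+=H(z_1,\mu(z))+V(z)+\bar z,\qquad W^-=P(z_1)+Q(\mu(z))+\bar z.$$

Then $W^+-W^-=W_0+V$. The functions $H,P,Q,\mu$ are non-decreasing, so all first partial derivatives of $W^\pm$ are at least $1/6$. Both polynomials vanish at the origin, and both equal $v(U)+1\le2$ at $(1,1,1)$. Their degrees are polynomial in $n$.

By Lemma 10(b), they are the polynomials of monotonic games $g^\pm$ on three towns of size polynomial in $n$. For $m\ge n^C$, the two sides of the asserted identity are games on $M,M'$ with the same polynomial $P(x)+Q(y)+R(x,y)$. So they are equal. ∎

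### 9.4 Proof of Theorem 7

**Part (i).** Let $\varphi$ be an $\varepsilon$-value on $\mathcal M$, and let $N'=M\cup M'$ with $m\ge2$. For a game $v$ carried by $N'$, let $\bar v$ be its average over the permutations of $N'$ that preserve $M$.

**Lemma 11.** *$|\varphi_M(\bar v)-\varphi_M(v)|=O(\varepsilon\log m)$ for all $v\in\mathcal M_{N'}$.*

**Proof.** Let $b$ be the supremum of the left side, which is finite by Lemma 9. Fix $v$, and let $v'$ be the average of $K=2^j$ independent random copies $\theta v$, with $\theta$ uniform among those permutations. By Hoeffding's inequality and a union bound over the $4^m$ coalitions, for some $K=O(m^3)$ there is an outcome with $\|v'-\bar v\|\le1/(16m)$. By (2) and Symmetry,

$$\varphi_M(v')=\varphi_M(v)\pm(2j+1)\varepsilon.$$

Put $u(S)=|S\cap N'|/(4m)$ and $w=u+2(v'-\bar v)$. Then $w$ is monotonic, $w(U)=1/2$ and $\bar w=u$. So $w\in\mathcal M_{N'}$, and

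$$v'+v'+\bar w+0=\bar v+\bar v+w+0.$$

Divide by four and apply (2) to both sides. This gives $|\varphi_M(v')-\varphi_M(\bar v)|\le b/2+16\varepsilon$. Hence $b\le b/2+(2j+17)\varepsilon$, which proves the lemma. ∎

Now let $v\in\mathcal M$ have a carrier $N$ of size $n$. By Dummy, we may assume $A\subseteq N$ at a cost of $\varepsilon$. Apply Theorem 4 with $m=\lceil n^C\rceil$, and put $f_\pm=g^\pm/2\in\mathcal M$. Then

$$v^A+0+2\sum_l(f_-)^{T_l}=p+q+2\sum_l(f_+)^{T_l}.$$

Each side is a sum of eight games in $\mathcal M$. By (2), the corresponding sums of the bills of $M$ differ by $O(\varepsilon)$.

A scrambled game equals $\overline{\theta v}$ for any one placement $\theta$. So Lemma 11 and (3) allow us to replace $\varphi_M(v^A)$ by $\varphi_A(v)$, and each $\varphi_M((f_\pm)^{T_l})$ by $\varphi_{T_l}(f_\pm)$, with total error $O(\varepsilon\log n)$.

By Efficiency, $\sum_l\varphi_{T_l}(f_\pm)$ is within $\varepsilon$ of $f_\pm(U)$, and $f_+(U)=f_-(U)$. Also $\varphi_M(p)=\mathrm{Sh}_A(v)\pm\varepsilon$, while $|\varphi_M(q)|$ and $|\varphi_M(0)|$ are at most $\varepsilon$. Therefore $\varphi_A(v)=\mathrm{Sh}_A(v)+O(\varepsilon\log n)$.

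**Part (ii).** For $|N|=n$, the set $\mathcal F_N$ is a simplex with $2^n$ vertices, namely the games $w_S$ and the zero game. Put $D=\varphi_A-\mathrm{Sh}_A$ and $b=\sup_{\mathcal F_N}|D|$. By Lemma 9, $b$ is finite and $|D|\le3\varepsilon$ at the vertices.

Let $v$ have barycentric coordinates $(t_a)$. Since $\sum_a\lfloor2^{n+1}t_a\rfloor\ge2^n$, there are non-negative integers $k_a\le2^{n+1}t_a$ with sum $2^n$. Let $v'$ have coordinates $k_a/2^n$. Then $2v-v'\in\mathcal F_N$, and $|D(v')|\le(2n+3)\varepsilon$ by (2). As $v$ is the midpoint of $v'$ and $2v-v'$,

$$b\le\tfrac12\big((2n+3)\varepsilon+b\big)+2\varepsilon.$$

Thus $b\le(2n+7)\varepsilon$.

**Part (iii) for $\mathcal F$.** Take $\Psi$ from Example 1. It is symmetric. A dummy of $v$ uses no facility of positive cost, so is a dummy in both $h_v$ and $v^*$. These two games have the same total, so $\Psi(v)$ sums to zero.

Let $v=v_1+v_2\in\mathcal F$ with $v_1,v_2\ne0$. Draw $Z\in\{1,2\}$ with probabilities $v_Z(U)/v(U)$, and then draw $X$ from $v_Z$. With $I$ denoting mutual information,

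$$(h_v-h_{v_1}-h_{v_2})(T)=v(U)\,I(Z;X\cap T).$$

This is a monotonic game whose total is at most $1$, because $Z$ is a single bit. The function $(\gamma,t)\mapsto\gamma\log(t/\gamma)$ is concave and positively homogeneous, hence superadditive. So $v^*-v_1^*-v_2^*$ is a non-negative combination of the $w_S$, and it has the same total.

The Shapley bill of any coalition in either of these two games lies in $[0,1]$. Hence $\Psi_A(v)=\Psi_A(v_1)+\Psi_A(v_2)\pm1$, and $\mathrm{Sh}+\varepsilon\Psi$ is an $\varepsilon$-value.

Take disjoint sets $A,B$ of size $k=\lfloor n/2\rfloor$, and let $v=2^{-k}\sum_{S\subseteq A}w_{S\cup B}$. Then $h_v(T)=|T\cap A|$ and $v^*=kv$. If $a$ is binomial with parameters $k$ and $1/2$, then Jensen's inequality gives $\mathrm{Sh}_A(v)=E[a/(a+k)]\le1/3$. So $\Psi_A(v)\ge2k/3\ge(n-1)/3$.

**Part (iii) for $\mathcal M$.** Take $\Psi$ from Example 2. It is symmetric and sums to zero. If $j$ is a dummy in $v$, then $k_{v,j}=0$ and $j$ is a dummy in every $k_{v,i}$. So $\Psi_j(v)=0$. By Jensen's inequality, each $k_{v,i}$ is monotonic.

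Let $v=v_1+v_2\in\mathcal M$. Fix $i$ and $t$, and put $f_z=\partial_iv_z$ for $z=1,2$, and $f=f_1+f_2$. If $E_tf>0$, give $(Z,S)$ the law proportional to $f_Z(S)$ times the probability of $S$ under $E_t$. Then

$$\sum_{z=1,2}\mathrm{Ent}_t\big(E_t[f_z\mid S\cap T]\big)-\mathrm{Ent}_t\big(E_t[f\mid S\cap T]\big)=E_t[f]\;I(Z;S\cap T).$$

If $E_tf=0$, the left side is zero. Integrating over $t$ and using (1), we see that $d_i=k_{v_1,i}+k_{v_2,i}-k_{v,i}$ is a monotonic game with $d_i(U)\le\mathrm{Sh}_i(v)$. Now

$$\Psi_A(v_1)+\Psi_A(v_2)-\Psi_A(v)=\sum_{i\in A}d_i(U)-\sum_i\mathrm{Sh}_A(d_i),$$

and both sums lie in $[0,1]$. So $\mathrm{Sh}+\varepsilon\Psi$ is an $\varepsilon$-value.

It remains to find a game on which $\Psi$ is large. Let $L\ge2$ and $K=2^L$. Take disjoint sets $A_1,\dots,A_K$ of size $4L^2+1$ and $B_1,\dots,B_K$ of size $L$. Write $A=\bigcup_lA_l$ and $B=\bigcup_lB_l$. Let $v(S)=1$ if, for some $l$, the coalition $S$ contains a majority of $A_l$ and all of $B_l$. Otherwise let $v(S)=0$. Transfers within $A$ cancel, so

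$$\Psi_A(v)=\sum_{i\in A}\mathrm{Sh}_B(k_{v,i})-\sum_{i\in B}\mathrm{Sh}_A(k_{v,i}). \tag{11}$$

Let $a(t)$ be the probability of a majority in $A_l$, and put $s(t)=(1-a(t)t^L)^{K-1}$. Then $F(t)=E_t[v]=1-(1-at^L)^K$, and $F'=p_A+p_B$, where

$$p_A=\sum_{i\in A}E_t[\partial_iv]=Ka't^Ls,\qquad p_B=\sum_{i\in B}E_t[\partial_iv]=KLa\,t^{L-1}s.$$

For $i\in A_l\cup B_l$, the function $\partial_iv$ is the product of the indicators of three independent events. They depend respectively on $A_l$, on $B_l$, and on the remaining players. For fixed $t$, the integrand defining $k_{v,i}$ is therefore a sum of three monotonic games carried by these three blocks. A block whose event has probability $\pi$ receives the total $E_t[\partial_iv]\log(1/\pi)$ under the Shapley value.

For $i\in A_l$, the event on $B_l$ has probability $t^L$. So the first sum in (11) is at least $L\int_0^{1/2}p_A\,dt$. On the interval $[\frac12-\frac1{2L},\frac12]$ we have $Kt^L\ge1/4$ and $s\ge1/2$. By Hoeffding's inequality, $a$ increases across this interval by at least $\frac12-e^{-2}>\frac14$. Hence the first sum is at least $L/32$.

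For $i\in B_l$, the events on $A_l$ and on the remaining players have probabilities $a$ and $s$. So the second sum in (11) is at most

$$\int_0^1p_B\log\frac1a\,dt+\int_0^1p_B\log\frac1s\,dt.$$

In the first integral, the range $t\le1/2$ contributes at most $\int_0^{1/2}KLt^{L-1}dt=1$, since $a\log(1/a)\le1$. The range $t\ge1/2$ contributes at most $1$, since $a\ge1/2$ there. As $s\ge1-F$, the second integral is at most $\int_0^1F'\log\frac1{1-F}\,dt=\log e<2$.

Thus $\Psi_A(v)\ge L/32-4$, in a game with $2^L(4L^2+L+1)$ players. Taking the largest $L$ for which this number is at most $n$ completes the proof. ∎

### 9.5 Proof of Theorem 8

The map $\lambda$ of Example 3 is linear and symmetric, and $\lambda(v)$ sums to zero. Hence $\mathrm{Sh}+(\varepsilon/6)\lambda'$ satisfies Efficiency, Dummy and Symmetry exactly.

Let $Z$ be the set of dummies of $v\in\mathcal G$. We claim that $|\lambda_Z(v)|\le2$. Put $k=|Z|$ and $r=n-k$. Let $f(j)\in[0,1]$ be the average worth of the coalitions consisting of $j$ non-dummies, and let $X_l=|S_l\setminus Z|$. Then

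$$\lambda_Z(v)=\mathrm{Cov}(f(X_s),X_s)-\mathrm{Cov}(f(X_{s+1}),X_{s+1}).$$

The law of $X_l$ is $\pi_l(j)=\binom rj\binom k{l-j}\big/\binom nl$. Since $\binom ns=\binom n{s+1}$, we have $(s+1-j)\pi_{s+1}(j)=(k-s+j)\pi_s(j)$. Equivalently,

$$\pi_{s+1}(j)-\pi_s(j)=\frac{2j-r}{k+1}\big(\pi_{s+1}(j)+\pi_s(j)\big).$$

Each of $X_s$ and $X_{s+1}$ has mean within $1/2$ of $r/2$, and variance at most $k/4$. Centering both covariances at $r/2$ gives

$$|\lambda_Z(v)|\le1+\frac2{k+1}\sum_j\Big(j-\frac r2\Big)^2\big(\pi_{s+1}(j)+\pi_s(j)\big)\le2,$$

as claimed.

By symmetry, all dummies have the same entry in $\lambda(v)$. So $\lambda'_A(v)=\lambda_A(v)\pm2$ for every $A$. Since $\lambda$ is linear, $\lambda'$ is additive to within $6$. Thus $\mathrm{Sh}+(\varepsilon/6)\lambda'$ is an $\varepsilon$-value.

Finally, take $|A|=s$ and put $Y=|S_{s+1}\cap A|$. Let $v(S)=1$ if $|S|>s+1$, or if $|S|=s+1$ and $|S\cap A|>EY$. Otherwise let $v(S)=0$. This game is monotonic, and $\lambda_A(v)=E\max(Y-EY,0)$. The hypergeometric variable $Y$ is asymptotically normal, with variance asymptotic to $n/16$. So $\lambda'_A(v)\ge\lambda_A(v)-2$ is at least a positive constant times $\sqrt n$ for all large odd $n$. ∎
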